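\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{Step #1.}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

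\begin{document}

\title{The computational complexity of sliced Wasserstein estimation in random coefficient models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a nonparametric linear random coefficient model can be estimated in the sliced Wasserstein distance with resources polynomial in both the dimension $d$ and the inverse accuracy $1/\epsilon$. For Gaussian covariates and an arbitrary bounded coefficient distribution, we estimate the family of its one-dimensional projections from $d\poly(1/\epsilon)$ observations in $d^3\poly(1/\epsilon)$ operations. No smoothness or finite mixture structure is assumed. In contrast, reaching the same accuracy with a distribution on $\R^d$, given by particles or by any efficient sampler, is NP-hard, although the same sample size suffices. A diffusion-based algorithm nevertheless matches the best $N$-particle approximation in the unsliced Wasserstein distance, up to a universal factor and an additive error $\epsilon$, in time polynomial in $d$, $N$, and $1/\epsilon$.
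\end{abstract}

\section{Introduction}

In the linear random coefficient model (RCM), a response $Y$ and covariates $X\in\R^d$ are linked by
\begin{equation}\label{eq:model}
Y=\ip{\beta}{X},
\end{equation}
where the unobserved vector $\beta\in\R^d$ is independent of $X$. Every unit has its own $\beta$ and reveals one linear measurement of it. The task is to learn the law $\mu_\beta$ of $\beta$ from $n$ independent copies of $(X,Y)$.

Nonparametric work on this task goes back to \citet{BH92}. It includes minimum-distance estimators \citep{BM94}, kernel estimators \citep{HKM10}, series estimators \citep{GG22}, least squares on a grid \citep{Fox11}, and maximum likelihood \citep{JG21}. These methods are designed for small $d$.

\citet{LYH25} set out to remove the exponential dependence on $d$. They estimate the one-dimensional projections of $\mu_\beta$ by nearest neighbors and fit particles to them in the sliced Wasserstein (SW) distance, by coordinate descent or by a diffusion. They assume no smoothness, and one iteration takes time polynomial in $d$ and $n$. However, their error bound for $d\ge6$ is $n^{-1/(2d-1)}$, so it calls for a sample exponential in $d$. It also concerns a global minimizer, which the algorithms are not shown to find. This leaves open the question behind their proposal: \emph{can an arbitrary RCM be estimated to SW accuracy $\epsilon$ with samples and time polynomial in $d$ and $1/\epsilon$?}

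This paper answers the question for Gaussian covariates and for designs that reduce to them. The answer depends on the form of the output.
\begin{enumerate}
\item For the projections, equivalently the conditional law of $Y$ given $X$, it is yes. Every bounded $\mu_\beta$ can be handled with $d\poly(1/\epsilon)$ observations and $d^3\poly(1/\epsilon)$ operations (Theorem~\ref{thm:main}). The dependence on $d$ is that of ordinary least squares.
\item For a distribution on $\R^d$, it is no, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:hard}). This covers every particle method and every efficient generative model. The obstacle is only computational (Corollary~\ref{cor:mde}).
\item Particles can be found efficiently whenever $\mu_\beta$ has a good particle approximation in the unsliced Wasserstein distance. We match the best $N$-particle approximation up to a universal factor and an additive $\epsilon$ in time $d^3\poly(N,1/\epsilon)$ (Theorem~\ref{thm:particles} and Corollary~\ref{cor:oracle}).
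\end{enumerate}
The exponents of our polynomials are universal but very large. The results settle a question of complexity, and we do not propose the algorithms for practical use.

The closest earlier results concern mixtures of $k$ linear regressions, where $\mu_\beta$ has $k$ atoms. For Gaussian covariates, the dependence on $k$ was reduced from exponential \citep{LL18} to subexponential \citep{CLS20} and then to quasi-polynomial \citep{DK20}. \citet{DK25} obtained polynomial-time density estimation at a constant noise level. A recent preprint \citep{MLR27} does so at every noise level, and recovers the atoms in polynomial time when there is no noise. These guarantees deteriorate as $k$ grows and do not cover a general $\mu_\beta$. The obvious reduction, replacing $\mu_\beta$ by $k$ atoms drawn from it, nearly preserves the law of the sample when $k\gg n^2$, whereas the algorithms need $n\ge k$. In Theorem~\ref{thm:main} there is no $k$, nor any other measure of the complexity of $\mu_\beta$.

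Several of our tools are borrowed. The recursive compression of moment tensors is due to \citet{LL22} and \citet{DK25}; the latter also provide low-variance estimators of Hermite tensors of logarithmic order. Gaussian weights and compressed moments are used in \citet{MLR27}. Carrying warm starts from one noise level to the next by denoising appears in \citet{GKL24}, and tempered posteriors in \citet{LB06}. The hardness proof combines secret sharing, in the spirit of \citet{ISW03}, with the parity constraints of \citet{Ts68}. Gaps between proper and improper learning go back to \citet{PV88}. Our main addition is a decomposition of an arbitrary $\mu_\beta$, at each frequency, into a part that is invisible and a part that can be located and learned.

\medskip
\noindent\textbf{Paper organization.} Section~\ref{sec:method} explains the method and Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:theory} states the estimation guarantee and the hardness theorem. Section~\ref{sec:diffusion} treats particle approximation. The Appendix contains the proofs.

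\medskip
\noindent\textbf{Notation.} Let $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $\bar B_r(x)$ for a closed ball. The pairing $\ip{\cdot}{\cdot}$ is extended bilinearly to complex arguments, and $\ii=\sqrt{-1}$. The uniform law on $\mathbb S^{d-1}$ is $\sigma$, and $\mu^V$ is the image of $\mu$ under $\ip{\cdot}{V}$. The Wasserstein distance of order $p$ is $W_p$. The letters $g,g',g_1,g_2,\dots$ denote independent standard Gaussian vectors in $\R^d$, and $c,C$ denote positive universal constants.

\section{Method}\label{sec:method}

For a measurable family $\hat\mu=(\hat\mu^V)_{V\in\mathbb S^{d-1}}$ of laws on $\R$, the loss is
\[
\cD(\hat\mu,\mu_\beta)=\Big(d\int W_2^2(\hat\mu^V,\mu_\beta^V)\,d\sigma(V)\Big)^{1/2}.
\]
A law on $\R^d$ is identified with the family of its projections, and then $\cD=\sqrt d\,SW_2\le W_2$. The factor $\sqrt d$ makes $\cD(\delta_a,\delta_b)=\|a-b\|$. Without it, $\delta_0$ would be an accurate estimator in high dimension.

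Let $X\sim\mathcal N(0,I_d)$. We estimate the conditional characteristic function $f_\omega(x)=\E e^{\ii\omega\ip{\beta}{x}}$ one frequency at a time. If $\beta'$ is an independent copy of $\beta$ and $0\le\psi\le1$, then
\begin{equation}\label{eq:invisible}
\E_X\big|\E_\beta[\psi(\beta)e^{\ii\omega\ip{\beta}{X}}]\big|^2
=\E\big[\psi(\beta)\psi(\beta')e^{-\omega^2\|\beta-\beta'\|^2/2}\big].
\end{equation}
Thus mass that is spread thinly at scale $1/\omega$ contributes almost nothing to $f_\omega$, even if it is most of $\mu_\beta$. To quantify this, define the local radius
\[
r_\alpha(x)=\min\{r\ge0:\mu_\beta(\bar B_r(x))\ge\alpha\},
\]
which is a $1$-Lipschitz function of $x$. The points with $r_\alpha(x)\le r$ are covered by $1/\alpha$ balls of radius $2r$, whatever the dimension. We will find such a cover, up to a constant factor in the radius and a polynomial in the number of balls, and call the set $\cL$ of centers a \emph{codebook}.

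Near a center we use a localized Laplace transform. For an integer $J\ge1$, put
\[
\chi_J(u)=\PP\{\mathrm{Binomial}(2J,e^{-2u/J})\ge J\},\qquad u\ge0 .
\]
This cutoff is close to one for $u\le J/16$ and decays quickly for $u\ge J$. Given $b\in\R^d$ and $\rho>0$, define
\begin{equation}\label{eq:G}
G_{b,\rho}(z)=\E\big[\chi_J(\|\theta\|^2)\,e^{\ip{z}{\theta}-\|\theta\|^2/2}\big],
\qquad \theta=\frac{\beta-b}{\rho},\quad z\in\mathbb C^d .
\end{equation}

The contributions of the centers are combined through a thought experiment, which we call a \emph{trial at scale $\rho$}. Let $\pi(z)$ be the point of $\cL$ nearest to $z$, with a fixed rule for ties. Form $Z=\beta+\rho g$ and $B=\pi(Z)$, and accept with probability $\chi_J(\|\beta-B\|^2/\rho^2)$. Let $A$ be the event of acceptance. Given $\beta$, the density of $(Z-b)/\rho$ relative to $\mathcal N(0,I_d)$ is $e^{\ip{\cdot}{\theta}-\|\theta\|^2/2}$. Hence, for bounded $\varphi$ and $x\in\R^d$,
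\begin{equation}\label{eq:trial}
\E\big[\varphi(Z)e^{\ii\ip{x}{\beta}/\rho}\ind_A\big]
=\sum_{b\in\cL}e^{\ii\ip{x}{b}/\rho}\,
\E_g\big[\varphi(b+\rho g)\ind\{\pi(b+\rho g)=b\}G_{b,\rho}(g+\ii x)\big].
\end{equation}
The trial cannot be run, because $\beta$ is unobserved, but the right side can be estimated. With $\rho=1/\omega$ and estimates $\hat G_{b,\rho}$, let $\hat f_\omega(x)$ be the projection onto the complex unit disc of
\begin{equation}\label{eq:fhat}
\sum_{b\in\cL}e^{\ii\omega\ip{x}{b}}\,\frac1k\sum_{l=1}^k
\ind\{\pi(b+\rho g_l)=b\}\,\hat G_{b,\rho}(g_l+\ii x).
\end{equation}
The rejected mass is omitted, and \eqref{eq:invisible} will bound the resulting error.

\section{Algorithm}\label{sec:alg}

Every call to a subroutine uses fresh observations and fresh auxiliary randomness. Tuning parameters not given here are fixed in the proofs.

The function $G_{b,\rho}$ is assembled from Gaussian-weighted moments. For $\omega>0$, put $\vartheta=\omega(\beta-b)$ and $\zeta=X+\ii g$, where a new $g$ is drawn for each observation, and define
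\begin{equation}\label{eq:moments}
M_t=\frac{\E[\vartheta^{\otimes t}e^{-\|\vartheta\|^2/2}]}{\sqrt{t!}},
\qquad
\Xi_t=\frac{\mathrm{Re}\big[(-\ii)^te^{\ii\omega(Y-\ip{b}{X})}\zeta^{\otimes t}\big]}{\sqrt{t!}}.
\end{equation}
The observable tensor $\Xi_t$ is unbiased for $M_t$. Algorithm~\ref{alg:moments} estimates $M_t$ inside a subspace $S_t$ of dimension at most $q$. No tensor is written out. An orthonormal basis of $S_s\subset S_{s-1}\otimes S_1$ is stored as a matrix of size at most $q\times q^2$. It maps the coordinates of the projections of $z^{\otimes(s-1)}$ and $z$ to those of the projection of $z^{\otimes s}$. So all these coordinates, for $s\le T$, take $O(dq+Tq^3)$ operations.

\begin{algorithm}[ht]
\caption{Compressed moments}\label{alg:moments}
\KwIn{$b$, $\omega$, order $T$, rank $q$, batch size $n_0$; put $S_0=\R$}
\For{$s=1,\dots,T$}{
Let $E_s=\R^d$ if $s=1$, and $E_s=S_{s-1}\otimes S_1$ otherwise\;
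Average $\Xi_{2s}$ over a new batch, as a symmetric bilinear form on $E_s$\;
Let $S_s$ be the span of the eigenvectors of its $q$ largest eigenvalues ($S_s=E_s$ if $\dim E_s\le q$)\;}
\Return for $0\le t\le T$, the projection $\hat M_t$ onto $S_t$ of the average of $\Xi_t$ over a new batch\;
\end{algorithm}

Algorithm~\ref{alg:codebook} builds the codebook inside a ball $\bar B_R(0)$ that supports $\mu_\beta$. It perturbs each current center by Gaussian noise and denoises the result with $\nabla G/G$. This ratio is a posterior mean, as in Tweedie's formula \citep{Ef11}. A pruning step keeps the list from growing. Algorithm~\ref{alg:main} is the final estimator.

\begin{algorithm}[ht]
\caption{Diffuse, denoise, and prune}\label{alg:codebook}
\KwIn{$R$, $\alpha\le1/8$, $r_*\le R$}
Put $\ell=\log(1/\alpha)$, $J=\lceil16\cdot53^2\ell\rceil$, $m=1+\lfloor\log_2(R/r_*)\rfloor$, $\cL_0=\{0\}$\;
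\For{$j=1,\dots,m$, with $r=2^{-j}R$ and $\rho=r/\sqrt\ell$,}{
For each $b\in\cL_{j-1}$, estimate $G_{b,\rho}$ and draw $k$ points $z\sim\mathcal N(0,I_d/2)$\;
For each pair with $\hat G_{b,\rho}(z)>0$, project $b+\rho\nabla\hat G_{b,\rho}(z)/\hat G_{b,\rho}(z)$ onto $\bar B_R(0)$ to get a candidate\;
Keep a candidate $v$ if the average of $\cos\{\sqrt{2\ell}\,(Y-\ip{v}{X})/(5r)\}$ over a new batch is at least $3\alpha^2/4$\;
Let $\cL_j$ be a maximal set of kept candidates more than $20r$ apart, truncated to at most $4/\alpha^2$ points\;}
\Return $\cL=\cL_0\cup\dots\cup\cL_m$\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{Estimation of the projections, in units where $R=1$}\label{alg:main}
\KwIn{an integer $H\ge2$}
Put $m=H^8$, $\alpha=H^{-16}$, and $\omega_j=j\pi/(2H)$. Let $\Gamma$ be the grid of mesh $H/m^2$ in $[-H,H]$\;
For $j=1,\dots,m$, build a codebook and the estimate $\hat f_{\omega_j}$ of \eqref{eq:fhat}\;
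Draw $\varrho$ from the chi distribution with $d+2$ degrees of freedom\;
On a query $V$, put $x=\varrho V$. By linear programming, find a law $\hat\nu_x$ on $\Gamma$ that minimizes, up to $1/m$, the largest absolute real or imaginary part of $\int e^{\ii\omega_jy}d\hat\nu_x(y)-\hat f_{\omega_j}(x)$ over $j\le m$\;
\Return $\hat\mu^V$, the law of $y/\varrho$ for $y\sim\hat\nu_x$\;
\end{algorithm}

\section{Theory}\label{sec:theory}

We first state the assumptions, then the guarantee for Algorithm~\ref{alg:main}, and then the obstruction to computing a distribution on $\R^d$.

\subsection{Assumptions}

The following are in force throughout.

\begin{assumption}
The observations are independent copies of $(X,Y)$ from \eqref{eq:model}, with $X$ independent of $\beta$.
\end{assumption}
\begin{assumption}
We have $\|\beta\|\le R$ almost surely, for a known $R$.
\end{assumption}
\begin{assumption}\label{ass:gauss}
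We have $X\sim\mathcal N(0,I_d)$.
\end{assumption}

The first two are those of \citet{LYH25}. Because \eqref{eq:model} is homogeneous, only the direction of $X$ matters, and Assumption~\ref{ass:gauss} can be relaxed as follows.

\begin{proposition}\label{prop:design}
In place of Assumption~\ref{ass:gauss}, suppose that $\pm X/\|X\|$, with an independent random sign, has a known density $f$ with respect to $\sigma$, and that $\sigma(f<\tau)\le\gamma\le1/2$. Then a rejection step retains each observation with probability at least $\tau/2$ and turns it into a pair whose law is within total variation $\gamma$ of the law of $(g,\ip{\beta}{g})$.
\end{proposition}

\begin{remark}
If $f\ge\tau_0$, as in Assumption 4.3 of \citet{LYH25}, the reduction is exact and costs a factor $O(1/\tau_0)$. This covers spherically symmetric designs and the von Mises--Fisher design of their simulations. It also covers a model with an intercept, $X=(1,Z)$, where $Z$ is standard multivariate Cauchy. If $Z$ has density proportional to $(1+\|z\|^2)^{-(d+a)/2}$ for a fixed $a>0$, then $f(V)\propto|V_1|^a$ and $\gamma\le C_a\tau^{1/a}$, so $n\gamma$ can be made small at polynomial cost. Unlike them, we need $f$ to be known. We do not treat an intercept with light-tailed covariates.
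\end{remark}

An operation is an arithmetic step on real numbers, a comparison, an evaluation of an elementary function, or a uniform or Gaussian draw. Diagonalizing a symmetric $m\times m$ matrix counts as $O(m^3)$ operations. A procedure has \emph{cost} $\poly(a,b)$ if it uses at most $dP$ observations and $d^3P$ operations, where $P$ is a universal polynomial in $a$ and $b$.

\subsection{Estimation}

The first two results show that the local transforms and the codebook can be computed for every $\mu_\beta$.

\begin{proposition}\label{prop:laplace}
Fix $b,\rho,J$ and $\eta\in(0,1)$, and let $Z$ be one of $g/\sqrt2$, $g$, and $g+\ii g'$. At cost $\poly(2^J,1/\eta)$ one can construct a polynomial $\hat G$, independent of $Z$, such that
\[
\E|\hat G(Z)-G_{b,\rho}(Z)|^2+\E\|\nabla\hat G(Z)-\nabla G_{b,\rho}(Z)\|^2\le\eta .
\]
Evaluating $\hat G$ and $\nabla\hat G$ takes $d\poly(2^J,1/\eta)$ operations.
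\end{proposition}

\begin{proposition}\label{prop:codebook}
Let $\alpha\in(0,1/8]$ and $r_*\in(0,R]$. At cost $\poly(1/\alpha,\log(2R/r_*))$, Algorithm~\ref{alg:codebook} returns at most $C\alpha^{-2}\log(2R/r_*)$ points such that, with probability at least $1-\alpha$,
\begin{equation}\label{eq:cover}
\dist(x,\cL)\le52\max\{r_\alpha(x),r_*\}\qquad\text{for all }x\in\bar B_R(0).
\end{equation}
\end{proposition}

They lead to our main theorem.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. For every $d\ge2$ and $\epsilon\in(0,1/2]$, Algorithm~\ref{alg:main}, with $H$ a sufficiently large multiple of $1/\epsilon$, uses at most $d\epsilon^{-C}$ observations and $d^3\epsilon^{-C}$ operations, answers each query $V$ within the same number of operations, and satisfies
\[
\sup_{\mu_\beta}\ \E\,\cD^2(\hat\mu,\mu_\beta)\le\epsilon^2R^2 .
\]
The supremum is over all probability measures on $\bar B_R(0)$.
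\end{theorem}

Equivalently, a polynomial-time estimator has error $O(R(d/n)^c)$ with universal constants. By comparison, when $n$ is polynomial in $d$, all atoms $Y_i\ip{X_i}{V}/\|X_i\|^2$ of the nearest neighbor measure in \citet{LYH25} are $O_P(R\log d/d)$. On the scale $R/\sqrt d$ of the projections, that measure collapses to $\delta_0$.

\begin{remark}
The linear dependence of the sample size on $d$ is optimal. Take $\mu_\beta=\delta_b$ with $b$ uniform on the sphere of radius $R$, and let $n\le d/2$. The component of $b$ orthogonal to $X_1,\dots,X_n$ has a symmetric posterior and mean square at least $R^2/2$. Since $W_2$ dominates the difference of means, every estimator has Bayes risk $\E\cD^2\ge R^2/2$.
\end{remark}

\subsection{Computation}

The laws $\hat\mu^V$ need not be the projections of one measure. Statistically, this is repaired by the minimum-distance step of \citet{LYH25}.

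\begin{corollary}\label{cor:mde}
Let $\hat\mu$ be as in Theorem~\ref{thm:main}. Let $\check\mu$ minimize $\cD(\hat\mu,\cdot)$ over the uniform measures on $\lceil\epsilon^{-4}\rceil$ points of $\bar B_R(0)$. Then $\E\cD^2(\check\mu,\mu_\beta)\le C\epsilon^2R^2$.
\end{corollary}

The next theorem shows that no efficient procedure can replace this step, whatever objective it uses.

\begin{theorem}\label{thm:hard}
Suppose that, for some constant $a\ge1$, an estimator does the following for all $d$, $\epsilon$, and $\mu_\beta$. Using at most $(d/\epsilon)^a$ observations and operations, it outputs a sampler, with running time at most $(d/\epsilon)^a$, for a law $\check\mu$ on $\R^d$ such that
\[
\PP\{\cD(\check\mu,\mu_\beta)\le\epsilon R\}\ge2/3 .
\]
Then solvable systems of quadratic equations over $\mathbb F_2$ can be solved in randomized polynomial time in the same model of computation. In particular, if the estimator is a Turing machine reading polynomially many digits of the data, then $\mathrm{NP}=\mathrm{RP}$.
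\end{theorem}

The estimator is only required to work on independent observations from a correctly specified model with Gaussian design. The reduction must therefore simulate such observations without knowing a solution of the system, although every draw of $\beta$ encodes one. We arrange this by making the low-order moments of $\beta$ independent of the solution.

\section{Particle approximation by diffusion}\label{sec:diffusion}

The hard distributions of Theorem~\ref{thm:hard} are spread over exponentially many separated locations. The next result estimates any $\mu_\beta$ by particles, with a resolution that adapts to how concentrated it is near each point. The particles are the codebook of Algorithm~\ref{alg:codebook}. To weight them, we run the trials of Section~\ref{sec:method} along a Brownian path started at $\beta$ and assign $\beta$ to the center accepted at the smallest time. The law of that center can be estimated through \eqref{eq:trial}.

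\begin{theorem}\label{thm:particles}
Let $\alpha\in(0,1/8]$ and $\epsilon\in(0,1/2]$. At cost $\poly(1/\alpha,\log(2/\epsilon))$ one can compute a law $\tilde\mu$ on at most $C\alpha^{-2}\log(2/\epsilon)$ points of $\bar B_R(0)$ with the following property. With probability at least $1-2\alpha$, there is a coupling of $\beta\sim\mu_\beta$ and $\tilde\beta\sim\tilde\mu$ such that
\[
\PP\big\{\|\beta-\tilde\beta\|>C\,(r_\alpha(\beta)+\epsilon R)\big\}\le\alpha .
\]
\end{theorem}

\begin{corollary}\label{cor:oracle}
For all $N\ge1$ and $\epsilon\in(0,1/2]$, at cost $\poly(N,1/\epsilon)$ one can compute a law $\tilde\mu$ with $\poly(N,1/\epsilon)$ atoms such that, with probability at least $1-\epsilon$,
\[
W_2(\tilde\mu,\mu_\beta)\le C\inf_{\nu:\ |\mathrm{supp}\,\nu|\le N}W_2(\nu,\mu_\beta)+\epsilon R .
\]
\end{corollary}

The infimum is at most the error of any estimator with $N$ particles or $N$ grid points. It is also at most the error of the empirical measure of $N$ directly observed coefficients. Unlike an average over directions, $W_2$ bounds the error in the law of each single coefficient, such as the treatment effect in the model of \citet{HSC97}. For a finite mixture, Theorem~\ref{thm:particles} gives approximate recovery of the atoms, which is already known \citep{MLR27}. Its new content is that it holds for every $\mu_\beta$.

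\appendix

\section{Proofs}

\subsection{Proof of the design reduction}

\begin{proof}[Proof of Proposition~\ref{prop:design}]
Put $(V,U)=\pm(X,Y)/\|X\|$, so that $U=\ip{\beta}{V}$. Retain the pair with probability $\tau\ind\{f(V)\ge\tau\}/f(V)$. This happens with probability $\tau\sigma(f\ge\tau)\ge\tau/2$. A retained $V$ is independent of $\beta$ and uniform on $\{f\ge\tau\}$, so its law is within total variation $\gamma$ of $\sigma$. Multiply the pair by an independent chi variable with $d$ degrees of freedom.
\end{proof}

\subsection{Proofs of the estimation results}

\begin{proof}[Proof of Proposition~\ref{prop:laplace}]
We analyze Algorithm~\ref{alg:moments} and then sum the moments.

\step{1} The monomials in $\zeta=X+\ii g$ are orthogonal, and $\E|\zeta_1^j|^2=2^jj!$. Thus, for a real tensor $A$ of order $t$ with symmetrization $A^{\rm sym}$,
\begin{equation}\label{eq:fock}
\E|\ip{A}{\zeta^{\otimes t}}|^2=2^tt!\,\|A^{\rm sym}\|^2\le2^tt!\,\|A\|^2 .
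\end{equation}
We have $\omega(Y-\ip bX)=\ip{\vartheta}{X}$ and
$\E[e^{\ip{u}{\zeta}+\ii\ip{\vartheta}{X}}\mid\vartheta]=e^{\ii\ip{u}{\vartheta}-\|\vartheta\|^2/2}$ for $u\in\R^d$. Differentiating at $u=0$ and using \eqref{eq:fock} gives
\begin{equation}\label{eq:xi}
\E\Xi_t=M_t,\qquad \E\ip{A}{\Xi_t}^2\le2^t\|A\|^2 .
\end{equation}
Also $\|M_t\|\le1$, since $u^te^{-u}\le t!$ for $u\ge0$.

\step{2} Define $\Phi_s:L^2(\mu_\beta)\to(\R^d)^{\otimes s}$ by
$\Phi_s\varphi=\E[\varphi(\beta)\vartheta^{\otimes s}e^{-\|\vartheta\|^2/4}]/\sqrt{s!}$, and let $\Sigma_s=\Phi_s\Phi_s^*$. This matrix is positive semidefinite, and
\[
\tr\Sigma_s=\E[\|\vartheta\|^{2s}e^{-\|\vartheta\|^2/2}]/s!\le2^s .
\]
It equals $M_{2s}$, viewed as a matrix, times $\sqrt{(2s)!}/s!\le2^s$. After multiplication by this factor, the form computed at stage $s$ is unbiased for the restriction of $\Sigma_s$ to $E_s$, conditionally on the earlier stages. Let $\Delta_s$ be its error.

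For $s\ge2$ the error has at most $q^4$ entries, each of variance at most $16^s/n_0$ by \eqref{eq:xi}. So $\E\|\Delta_s\|_{\rm op}\le q^24^s/\sqrt{n_0}$. For $s=1$ and a unit vector $u$, the variable $|\ip{\sqrt2\,\Xi_2}{u\otimes u}|$ is at most $|\ip u\zeta|^2$, which is chi-squared with two degrees of freedom. Bernstein's inequality and a $1/4$-net of the sphere of size $9^d$ give $\E\|\Delta_1\|_{\rm op}\le C\sqrt{d/n_0}$ for $n_0\ge d$.

Let $P_s$ and $Q_s$ be the orthogonal projections onto $S_s$ and onto its complement in $E_s$. The $(q+1)$th eigenvalue of the restriction of $\Sigma_s$ is at most $2^s/q$. By Weyl's inequality, $\|Q_s\Sigma_sQ_s\|_{\rm op}\le2^s/q+2\|\Delta_s\|_{\rm op}$. Hence, for $s\le T$,
\begin{equation}\label{eq:discard}
\E\|Q_s\Sigma_sQ_s\|_{\rm op}\le\delta:=\frac{2^T}{q}+\frac{2q^24^T}{\sqrt{n_0}}+C\sqrt{\frac d{n_0}} .
\end{equation}
No bound on the rank of $\Sigma_s$ has been used.

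\step{3} Viewed as a $d^s\times d^{t-s}$ matrix, $M_t=\binom ts^{-1/2}\Phi_s\Phi_{t-s}^*$. Therefore
\begin{equation}\label{eq:cut}
\|(Q_s\otimes I)M_t\|^2\le\|Q_s\Phi_s\|_{\rm op}^2\tr\Sigma_{t-s}\le2^T\|Q_s\Sigma_sQ_s\|_{\rm op}.
\end{equation}
With $P_0=1$, we have $Q_1=I-P_1$ and $Q_s=P_{s-1}\otimes P_1-P_s$ for $s\ge2$. Telescoping gives
\[
I-P_t=\sum_{s=1}^tP_{s-1}\otimes Q_1\otimes I+\sum_{s=2}^tQ_s\otimes I ,
\]
where each $I$ acts on the remaining factors. Every term is an orthogonal projection. Since $M_t$ is symmetric, $\|(P_{s-1}\otimes Q_1\otimes I)M_t\|\le\|(Q_1\otimes I)M_t\|$. Evaluate the quadratic forms of both sides at $M_t$ and use \eqref{eq:discard} and \eqref{eq:cut}. This gives $\E\|M_t-P_tM_t\|^2\le2T2^T\delta$. By \eqref{eq:xi}, $\E\|\hat M_t-P_tM_t\|^2\le q2^T/n_0$. Thus
\begin{equation}\label{eq:Merror}
\max_{t\le T}\E\|\hat M_t-M_t\|^2\le2T2^T\delta+q2^T/n_0 .
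\end{equation}
For any $\eta'>0$, this is at most $\eta'$ if first $q$ and then $n_0/d$ are chosen as suitable polynomials in $2^T$ and $1/\eta'$. The first stage takes $O(n_0d^2+d^3)$ operations and the others take $n_0d\poly(T,q)$. So the cost is $\poly(2^T,1/\eta')$.

\step{4} Write $Z=\varsigma g+\ii\varsigma'g'$ with $0\le\varsigma'\le\varsigma\le1$, and put
$\|F\|_*^2=\E|F(\varsigma\zeta)|^2+\E\|\nabla F(\varsigma\zeta)\|^2$, where the expectation is over a new copy of $\zeta$. Apply \eqref{eq:fock} to a power series and to its partial derivatives. For $0\le a\le1/2$ this yields
\begin{equation}\label{eq:series}
\Big\|\sum_t\frac{a^t}{\sqrt{t!}}\ip{A_t}{z^{\otimes t}}\Big\|_*^2\le\sum_t(1+t)2^{-t}\|A_t\|^2 .
\end{equation}
For $\lambda\ge2$, let $K_\lambda(z)=\E e^{\ip z\theta-\lambda\|\theta\|^2}$. It is the series in \eqref{eq:series} with $a=(2\lambda)^{-1/2}$ and $A_t=M_t$, where $\omega=\sqrt{2\lambda}/\rho$. In particular $\|K_\lambda\|_*\le2$. Define $\hat K_\lambda$ by using $\hat M_t$ for $t\le T$ and zero for $t>T$. Then
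\[
\E\|\hat K_\lambda-K_\lambda\|_*^2\le4\eta'+(T+3)2^{-T}\le5\eta'
\]
for some $T=O(\log(2/\eta'))$. The cost is $\poly(1/\eta')$.

\step{5} Let $\kappa^2=\varsigma^2-\varsigma'^2$. With the coefficients $c_j$ of Lemma~\ref{lem:cutoff}, put
\[
F=\sum_{j=J}^{2J}c_jK_{\lambda_j},\qquad\lambda_j=\frac{2j}J+\frac{1-\kappa^2}2\ge2,
\]
and define $\hat F$ in the same way from the $\hat K_{\lambda_j}$. Then $G_{b,\rho}(z)=\E F(z+\ii\kappa g_1)$, and $Z+\ii\kappa g_1$ has the law of $\varsigma\zeta$. Set $\hat G(z)=k^{-1}\sum_{l\le k}\hat F(z+\ii\kappa g_l)$. By Jensen's inequality and the variance of an average, the error in the proposition is at most
\[
2\E\|\hat F-F\|_*^2+2\|F\|_*^2/k\le81^J(10\eta'+8/k).
\]
Choose $1/\eta'$ and $k$ of order $81^J/\eta$. The recursion of Section~\ref{sec:alg} evaluates $\hat G$, and the product rule evaluates its gradient.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:codebook}]
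Call $x\in\bar B_R(0)$ \emph{$r$-heavy} if $r_\alpha(x)\le r$. We show by induction on $j$ that, for $r=2^{-j}R$,
\begin{equation}\label{eq:induction}
\text{every $r$-heavy point is within $26r$ of $\cL_j$,}
\end{equation}
with failure probability at most $\alpha/m$ at each stage. The case $j=0$ is trivial. Condition on a successful $\cL_{j-1}$.

\step{1} Fix an $r$-heavy $x$. It is $2r$-heavy, so some $b\in\cL_{j-1}$ is within $52r$ of it. Put $\theta_0=(x-b)/\rho$, $h=\theta-\theta_0$, and $G=G_{b,\rho}$. Then $\|\theta_0\|\le52\sqrt\ell$. The event $\|h\|\le\sqrt\ell$ has probability at least $\alpha$, and on it $\chi_J(\|\theta\|^2)\ge1/2$ by Lemma~\ref{lem:cutoff}. Let $\bar h$ be the conditional mean of $h$ on this event.

For $z=\theta_0+g/\sqrt2$, define
\[
w=\chi_J(\|\theta\|^2)e^{\ip gh/\sqrt2-\|h\|^2/2},\qquad D=\E_\beta w,\qquad D'=\E_\beta[we^{\|h\|^2/4}].
\]
Expanding the exponent in \eqref{eq:G} gives
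\[
G(z)=e^{\|\theta_0\|^2/2+\ip{g}{\theta_0}/\sqrt2}D,\qquad
\frac{\nabla G(z)}{G(z)}-\theta_0=\frac{\E_\beta[hw]}D .
\]
Since $\E_ge^{\ip gh/\sqrt2}=e^{\|h\|^2/4}$, we have $\E_gD'\le1$. Hence the three events
\[
\ip g{\bar h}\ge0,\qquad D'\le4,\qquad\ip g{\theta_0}\ge-2\|\theta_0\|
\]
hold together with probability at least $1/2-1/4-0.03>1/5$. Suppose that they hold. Jensen's inequality gives $D\ge(\alpha/2)e^{\ip g{\bar h}/\sqrt2-\ell/2}\ge\alpha^{3/2}/2$. The exponent in the formula for $G(z)$ is at least $-1$, so $G(z)\ge\alpha^{3/2}/(2e)\ge\alpha^3$. By Jensen's inequality again,
\[
\exp\big(\|\E_\beta[hw]/D\|^2/4\big)\le D'/D\le8\alpha^{-3/2}\le\alpha^{-5/2}.
\]
We have shown that $\PP(\theta_0+g/\sqrt2\in\mathcal E)\ge1/5$, where
\[
\mathcal E=\big\{z\in\R^d:G(z)\ge\alpha^3,\ \|\nabla G(z)/G(z)-\theta_0\|^2\le10\ell\big\}.
\]
The likelihood ratio of $\mathcal N(\theta_0,I_d/2)$ to $\mathcal N(0,I_d/2)$ has second moment $e^{2\|\theta_0\|^2}$. By Cauchy--Schwarz,
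\[
\PP(g/\sqrt2\in\mathcal E)\ge p_0:=\alpha^{2\cdot52^2}/25 .
\]

\step{2} Fix a maximal set $\mathcal X$ of $r$-heavy points that are more than $2r$ apart. Their $r$-balls are disjoint, so $|\mathcal X|\le1/\alpha$. Take $k=\lceil p_0^{-1}\log(3m/\alpha^2)\rceil$. Except with probability $\alpha/(3m)$, for every $x\in\mathcal X$ one of the points $z$ drawn for its center $b$ lies in its set $\mathcal E$.

There are at most $4k/\alpha^2$ pairs $(b,z)$. By Proposition~\ref{prop:laplace}, Markov's inequality, and a union bound, at cost $\poly(m,1/\alpha)$ the errors in $G(z)$ and $\nabla G(z)$ are at most $\alpha^3/300$ for all pairs, except with probability $\alpha/(3m)$. For $z\in\mathcal E$ we then have
\[
\Big\|\frac{\nabla\hat G(z)}{\hat G(z)}-\frac{\nabla G(z)}{G(z)}\Big\|
\le\frac{1+\|\nabla G(z)/G(z)\|}{299}\le\frac{57\sqrt\ell}{299}.
\]
Since $\sqrt{10}+57/299<4$ and projection onto $\bar B_R(0)$ is a contraction, every $x\in\mathcal X$ has a candidate within $4r$.

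\step{3} The statistic used to test a candidate $v$ has mean
\[
\Theta(v)=\E\exp\{-\ell\|\beta-v\|^2/(25r^2)\}.
\]
By Hoeffding's inequality, a batch of size $\poly(m,1/\alpha)$ estimates all these means to within $\alpha^2/4$, except with probability $\alpha/(3m)$. A candidate within $4r$ of an $r$-heavy point has $\Theta(v)\ge\alpha^2$ and is kept. A kept candidate has $\Theta(v)\ge\alpha^2/2$, and so
\[
\mu_\beta(\bar B_{10r}(v))\ge\alpha^2/2-\alpha^4\ge\alpha^2/4 .
\]
Thus at most $4/\alpha^2$ kept candidates can be more than $20r$ apart, and no truncation occurs. Every $r$-heavy point is within $2r+4r+20r$ of $\cL_j$, which proves \eqref{eq:induction}.

Finally, if $r_\alpha(x)>R$, then \eqref{eq:cover} follows from $0\in\cL$. Otherwise apply \eqref{eq:induction} with the largest $j\le m$ for which $2^{-j}R\ge r_\alpha(x)$. For this $j$ we have $2^{-j}R\le\max\{2r_\alpha(x),r_*\}$.
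\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale so that $R=1$.

\step{1} We show that, at cost $\poly(1/\alpha,\log(2+\omega))$,
\begin{equation}\label{eq:cf}
\E|\hat f_\omega(X)-f_\omega(X)|^2\le10\alpha ,
\end{equation}
where $X$ is a new Gaussian vector. Put $\ell=\log(1/\alpha)$, $\rho=1/\omega$, and $r=\rho\sqrt{2\ell}$. Build $\cL$ with $r_*=\min\{r,1\}$. Failure of \eqref{eq:cover} contributes at most $4\alpha$ to \eqref{eq:cf}, so condition on a codebook satisfying \eqref{eq:cover}. Consider the trial at scale $\rho$ with
\[
J=\big\lceil\max\{512\log(|\cL|/\alpha),\ 2\cdot416^2\ell\}\big\rceil,
\]
and let $\psi(\beta)=\PP(A^c\mid\beta)$.

If $r_\alpha(\beta)\le r$, then $\dist(\beta,\cL)\le52r\le\rho\sqrt J/8$, and Lemma~\ref{lem:trial} gives $\psi(\beta)\le2\alpha$. If $r_\alpha(\beta)>r$, then
\[
\E_{\beta'}e^{-\omega^2\|\beta-\beta'\|^2/2}\le\mu_\beta(\bar B_r(\beta))+e^{-\omega^2r^2/2}\le2\alpha .
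\]
In both cases the integrand on the right of \eqref{eq:invisible} has conditional mean at most $2\alpha$ given $\beta$. Hence $f_\omega^A(x)=\E[e^{\ii\omega\ip\beta x}\ind_A]$ satisfies $\E|f_\omega^A(X)-f_\omega(X)|^2\le2\alpha$.

The function $f_\omega^A$ is given by \eqref{eq:trial} with $\varphi=1$. Construct each $\hat G_{b,\rho}$ from Proposition~\ref{prop:laplace} with $Z=g+\ii g'$, which is the law of $g_l+\ii X$. By Lemma~\ref{lem:cutoff}, the mean square difference between \eqref{eq:fhat} and $f_\omega^A$ at $X$ is at most $2|\cL|^2(\eta+16^J/k)$. Since $2^J=\poly(|\cL|,1/\alpha)$, this can be made at most $\alpha$ at the stated cost. Projection onto the unit disc does not increase the error. The total is at most $4\alpha+2(2\alpha+\alpha)$, which is \eqref{eq:cf}.

\step{2} Take the parameters of Algorithm~\ref{alg:main}. Let $\nu_x$ be the law of $\ip\beta x$, and let $\nu_x'$ be its image under rounding to the nearest point of $\Gamma$. Since $\E\ip\beta X^4\le3$,
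\[
\E\,\nu_X(|y|>H)\le3H^{-4},\qquad\E W_2^2(\nu_X,\nu_X')\le CH^{-2}.
\]
For $j\le m$, the characteristic functions of $\nu_x$ and $\nu_x'$ at $\omega_j$ differ by at most $2\nu_x(|y|>H)+C/m$. The law $\nu_x'$ is feasible in the linear program. Therefore
\[
\Delta(x):=\max_{j\le m}\Big|\int e^{\ii\omega_jy}\,d(\hat\nu_x-\nu_x')\Big|
\le C\Big(\max_{j\le m}|\hat f_{\omega_j}(x)-f_{\omega_j}(x)|+\nu_x(|y|>H)+\frac1m\Big).
\]
By \eqref{eq:cf}, $\E\Delta(X)\le C(\sqrt{m\alpha}+H^{-4}+1/m)\le CH^{-4}$. Lemma~\ref{lem:fourier} and the triangle inequality give $\E W_2^2(\hat\nu_X,\nu_X)\le CH^{-2}$.

\step{3} The chi density with $d+2$ degrees of freedom is $\varrho^2/d$ times the chi density with $d$ degrees of freedom. Consequently,
\[
\E\cD^2(\hat\mu,\mu_\beta)=\E\int\frac d{\varrho^2}W_2^2(\hat\nu_{\varrho V},\nu_{\varrho V})\,d\sigma(V)
=\E W_2^2(\hat\nu_X,\nu_X)\le CH^{-2}.
\]
Take $H=\lceil C/\epsilon\rceil$. There are $H^8$ frequencies, each of cost $\poly(H)$. The linear program has size $\poly(H)$, and its data may be rounded to multiples of $1/(10m)$, so it takes $\poly(H)$ operations.
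\end{proof}

\subsection{Proofs of the computation results}

\begin{proof}[Proof of Corollary~\ref{cor:mde}]
For a law $\nu$ on $\R$ and the empirical measure $\nu_N$ of $N$ draws from it, \citet[Theorem 1]{FG15} gives $\E W_2^2(\nu_N,\nu)\le C(\int y^6d\nu)^{1/3}N^{-1/2}$. Apply this to $\nu_X$ and average over $X$. The empirical measure $\mu_N$ of $N$ copies of $\beta$ then satisfies $\E\cD^2(\mu_N,\mu_\beta)\le CR^2N^{-1/2}$. By minimality and the triangle inequality, $\cD(\check\mu,\mu_\beta)\le2\cD(\hat\mu,\mu_\beta)+\cD(\mu_N,\mu_\beta)$ for $N=\lceil\epsilon^{-4}\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Deciding whether a system of quadratic equations over $\mathbb F_2$ has a solution is NP-complete \citep{GJ79}. Fix a system with a solution $w^*$, which the reduction does not know. Put $t=\lceil70a\rceil$ and $s=3t^2+1$. Both are constants.

\step{1} We encode $w^*$ in a random sign vector. Replace each variable $w_i$ by a sum $w_{i,1}+\dots+w_{i,s}$ of new variables, called shares. Equation $e$ becomes $\sum_vy_{e,v}=0$, where each $y_{e,v}$ is a constant or a product of at most two shares. After padding with zeros, index its terms by the vertices $v$ of a square grid graph with more than $t$ rows. Introduce a variable $z_{e,f}$ for each edge $f$ of the grid, and impose
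\begin{equation}\label{eq:tseitin}
\sum_{f\ni v}z_{e,f}=y_{e,v}\qquad\text{for all $e$ and $v$}.
\end{equation}
Each constraint involves at most six variables. Summing over $v$ shows that any solution of \eqref{eq:tseitin} yields a solution of the original system. Conversely, suppose that the shares satisfy equation $e$. Since the grid is connected, the solutions $z_e$ of \eqref{eq:tseitin} then form a coset of its cycle space.

Draw the shares uniformly subject to having sums $w_i^*$. Then draw the $z_e$ independently and uniformly from their cosets. Write all these bits as signs, obtaining $u\in\{-1,1\}^m$. By appending independent signs we may assume that $m$ exceeds the number of constraints and any given constant. It remains polynomial in the size of the system.

\step{2} We claim that $\E\prod_{i\in S}u_i$ can be computed in polynomial time without $w^*$ whenever $|S|\le t$. It is zero if $S$ contains an appended sign. Otherwise, let $S_e$ be the set of edges $f$ for which $z_{e,f}$ occurs in $S$. Given the shares, $(-1)^{\sum_{f\in S_e}z_{e,f}}$ has mean zero unless $S_e$ is orthogonal to the cycle space, that is, unless $S_e$ is the edge boundary of a vertex set $A_e$. In that case it equals $(-1)^{\sum_{v\in A_e}y_{e,v}}$ by \eqref{eq:tseitin}. By Lemma~\ref{lem:grid} we may choose $|A_e|\le|S_e|^2$, and a graph search finds this set.

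So the required expectation is either zero or the mean of a known function of at most $2t^2+t<s$ shares. Any collection of fewer than $s$ shares is independent and uniform, whatever $w^*$ is. This proves the claim.

\step{3} Let $d=2m$ and $R=3\sqrt m$. Let $\mu_\beta$ be the law of $(u/m,\xi)$, where $\xi\sim\mathcal N(0,I_m)$ is independent of $u$ and conditioned on $\|\xi\|\le2\sqrt m$. We simulate an observation from this model. Removing the conditioning changes its law by at most $e^{-cm}$ in total variation, so we remove it.

Draw $X=(X',X'')$. Except with probability $2e^{-cm}$ we have $\|X'\|\le2\|X''\|$, and we assume this. Given $X$, the variable $Y/\|X''\|$ is a standard Gaussian plus the independent shift
\[
\kappa=\frac{\ip u{X'}}{m\|X''\|},\qquad|\kappa|\le\frac2{\sqrt m}.
\]
Its density relative to $\gamma_1=\mathcal N(0,1)$ is
\[
\Lambda(y)=\E_ue^{\kappa y-\kappa^2/2}=\sum_{j\ge0}\E_u[\kappa^j]\frac{\mathrm{He}_j(y)}{j!},
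\]
where the Hermite polynomials $\mathrm{He}_j$ are orthogonal in $L^2(\gamma_1)$ with squared norms $j!$. By Step 2, the sum $\Lambda_t$ of the terms with $j\le t$ is computable in time $m^{O(t)}$. Moreover,
\[
\|\Lambda-\Lambda_t\|_{L^2(\gamma_1)}^2\le\sum_{j>t}\frac{(4/m)^j}{j!}\le e^4m^{-t-1}.
\]
We have $\Lambda(y)\le2$ for $|y|\le\sqrt m/3$, and $\Lambda\,d\gamma_1$ gives mass at most $Ce^{-cm}$ to the complement. Thus $\Lambda_t$, clipped to $[0,2]$, is within $Cm^{-t/2}$ of $\Lambda$ in $L^1(\gamma_1)$ for large $m$. Rejection sampling from $\gamma_1$, with at most $m$ attempts, now produces a pair within total variation $Cm^{-t/2}$ of a true observation.

Run the estimator on simulated observations with $\epsilon=m^{-31}$. It uses at most $m^{33a}$ of them, so the total simulation error is $O(m^{-2a})$. With probability at least $2/3-o(1)$, its output satisfies $\cD(\check\mu,\mu_\beta)\le\epsilon R$. Assume this from now on.

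\step{4} We compare moments. Put $R'=2\sqrt dR$, and obtain $\mu'$ from $\check\mu$ by moving the mass outside $\bar B_{R'}(0)$ to the origin. Since $\mu_\beta^V$ is supported in $[-R,R]$,
\[
\epsilon^2R^2\ge d\iint(|\ip xV|-R)_+^2\,d\sigma\,d\check\mu
\ge\int(\|x\|-\sqrt dR)_+^2\,d\check\mu\ge\frac14\int_{\|x\|>R'}\|x\|^2d\check\mu .
\]
The middle step is the triangle inequality in $L^2(\sigma)$. So $W_2(\mu',\check\mu)\le2\epsilon R$ and $\cD(\mu',\mu_\beta)\le3\epsilon R$.

For $1\le j\le12$, let $A_j=\int x^{\otimes j}d(\mu'-\mu_\beta)$. Then $|\ip{A_j}{V^{\otimes j}}|\le jR'^{\,j-1}W_2(\mu'^V,\mu_\beta^V)$. The degree-$j$ Hermite component of $\ip{A_j}{g^{\otimes j}}$ has squared norm $j!\|A_j\|^2$. Hence
\[
\|A_j\|^2\le\E\|g\|^{2j}\int\ip{A_j}{V^{\otimes j}}^2d\sigma\le Cd^{j-1}R'^{\,2j-2}\epsilon^2R^2\le Cm^{34}\epsilon^2 .
\]

\step{5} For each constraint in \eqref{eq:tseitin}, let $p_{e,v}$ be the multilinear polynomial in its sign variables that equals $0$ on satisfying patterns and $1$ on the others. For $x\in\R^m$, put
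\[
P(x)=\sum_{i=1}^m(x_i^2-1)^2+\sum_{e,v}p_{e,v}(x)^2 .
\]
This polynomial is nonnegative, has degree at most $12$, and vanishes at $u$. The absolute values of its coefficients sum to at most $Cm$. Each $p_{e,v}$ is one of finitely many polynomials in at most six variables. By continuity, there is a universal $c_0>0$ such that $P(x)\le c_0$ forces the signs of $x$ to satisfy every constraint.

By Step 4,
\[
\int P(mx_1,\dots,mx_m)\,d\mu'(x)\le Cm\cdot m^{12}\cdot m^{17}\epsilon=C/m .
\]
By Markov's inequality, the signs of the first $m$ coordinates of one draw from $\mu'$ satisfy \eqref{eq:tseitin} with probability $1-O(1/m)$. So we find a solution of the system with probability at least $1/2$. We stop the estimator and the sampler at their time bounds and check the proposed solution, so an unsolvable system is never accepted.

The simulation uses only Gaussian and uniform draws, square roots, arithmetic, and comparisons with uniform variables. The simulated coordinates have bounded densities. Carrying it out with polynomially many digits therefore changes the digits read by a Turing machine with probability $o(1)$. This gives the last assertion.
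\end{proof}

\subsection{Proofs of the particle approximation results}

\begin{proof}[Proof of Theorem~\ref{thm:particles}]
Build $\cL$ with $r_*=\epsilon R$ and condition on a codebook satisfying \eqref{eq:cover}. Let $D=\dist(\beta,\cL)$ and $s_j=16^{1-j}R$, and let $m$ be the first index with $s_m\le\epsilon R$. Put
\[
\eta=\frac{\alpha}{30(m+2)^2},\qquad J=\lceil512\log(|\cL|/\eta)\rceil,\qquad\rho_j=\frac{s_j}{\sqrt J}.
\]
For $0\le j\le m$, let $Z_j$ be the position at time $\rho_j^2$ of one Brownian motion started at $\beta$. Run the trial at scale $\rho_j$ on $Z_j$, with independent acceptance coins. Denote its center by $B_j$ and its acceptance event by $A_j$, and put $A_{m+1}=\emptyset$. Let $j^*$ be the largest accepted index, or $0$ if there is none, and let $B^*=B_{j^*}$.

\step{1} By Lemma~\ref{lem:trial}, outside an event of probability $3(m+1)\eta\le\alpha/10$, the implications
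\[
D\le s_j/8\ \Longrightarrow\ A_j\ \Longrightarrow\ \|\beta-B_j\|\le2s_j
\]
hold for every $j\le m$. Suppose that they hold. Then $A_0$ occurs, because $D\le R$. Also, $A_{j+1}$ implies $D\le2s_{j+1}=s_j/8$, and hence $A_j$. So the accepted indices are exactly $0,\dots,j^*$. If $j^*<m$, then $D>s_{j^*+1}/8=s_{j^*}/128$. By \eqref{eq:cover}, in all cases
\begin{equation}\label{eq:coupling}
\|\beta-B^*\|\le\max\{256D,2\epsilon R\}\le C(r_\alpha(\beta)+\epsilon R).
\end{equation}

\step{2} For $b\in\cL$, define
\[
w_b=\sum_{j=0}^m\big\{\PP(B_j=b,A_j)-\PP(B_j=b,A_{j+1})\big\}.
\]
Outside the exceptional event, $\sum_j\ind\{B_j=b\}(\ind_{A_j}-\ind_{A_{j+1}})=\ind\{B^*=b\}$. Therefore
\[
\sum_b|w_b-\PP(B^*=b)|\le(m+2)\cdot3(m+1)\eta\le\alpha/10 .
\]
Each term of $w_b$ has the form \eqref{eq:trial} with $x=0$. For $\PP(B_j=b,A_j)$, use scale $\rho_j$ and $\varphi(z)=\ind\{\pi(z)=b\}$. For $\PP(B_j=b,A_{j+1})$ with $j<m$, independence of Brownian increments allows us to use scale $\rho_{j+1}$ and
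\[
\varphi(z)=\PP\big\{\pi\big(z+(\rho_j^2-\rho_{j+1}^2)^{1/2}g'\big)=b\big\}.
\]
Replace each $G$ by its estimate from Proposition~\ref{prop:laplace} with $Z=g$, and average over draws of $(g,g')$. Lemma~\ref{lem:cutoff} bounds the variance of one draw by $16^J$. So, at cost $\poly(m,1/\alpha)$, we obtain $\hat w$ with $\sum_b|\hat w_b-w_b|\le\alpha/10$, except with probability $\alpha$.

Let $\tilde\mu$ be the normalized positive part of $\hat w$. This at most doubles the $\ell^1$ distance to the law of $B^*$, so the two laws are within total variation $\alpha/5$. Couple $\tilde\beta$ to $B^*$ maximally and use \eqref{eq:coupling}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oracle}]
Take $\alpha=\epsilon^2/(8(N+1))$ in Theorem~\ref{thm:particles}. Let $\nu$ be supported on a set $S$ of at most $N$ points. For $v\in S$, the open ball of radius $r_\alpha(v)$ around $v$ has $\mu_\beta$-mass at most $\alpha$. If $\beta$ lies in none of these balls and $v$ is its nearest point in $S$, then
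\[
r_\alpha(\beta)\le\|\beta-v\|+r_\alpha(v)\le2\dist(\beta,S).
\]
Hence $\|\beta-\tilde\beta\|\le C\dist(\beta,S)+C\epsilon R$ outside an event of probability $(N+1)\alpha\le\epsilon^2$, on which $\|\beta-\tilde\beta\|\le2R$. Since $\E\dist(\beta,S)^2\le W_2^2(\nu,\mu_\beta)$, we get $W_2(\tilde\mu,\mu_\beta)\le CW_2(\nu,\mu_\beta)+C\epsilon R$. Take the infimum over $\nu$ and rescale $\epsilon$.
\end{proof}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:cutoff}
We have $\chi_J(u)=\sum_{j=J}^{2J}c_je^{-2ju/J}$ with $\sum_j|c_j|\le9^J$. Moreover,
\[
1-\chi_J(u)\le(8u/J)^J,\qquad\chi_J(u)\le4^Je^{-2u},\qquad
\sup_{x\in\R^d}\E|G_{b,\rho}(g+\ii x)|^2\le16^J .
\]
\end{lemma}
\begin{proof}
Put $p=e^{-2u/J}$ and expand $\chi_J=\sum_{i\ge J}\binom{2J}ip^i(1-p)^{2J-i}$ in powers of $p$. The absolute coefficients sum to at most $\sum_i\binom{2J}i2^{2J-i}=9^J$. Union bounds over sets of $J$ failures and of $J$ successes give $1-\chi_J\le4^J(1-p)^J$ and $\chi_J\le4^Jp^J$, and $1-p\le2u/J$. By Minkowski's inequality, the $L^2$ norm of $G_{b,\rho}(g+\ii x)$ is at most $\E[\chi_J(\|\theta\|^2)e^{\|\theta\|^2/2}]\le4^J$.
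\end{proof}

\begin{lemma}\label{lem:trial}
Let $\eta\le1/2$ and $J\ge512\log(|\cL|/\eta)$, and put $s=\rho\sqrt J$. In the trial at scale $\rho$, we have $\PP(A^c\mid\beta)\le2\eta$ whenever $\dist(\beta,\cL)\le s/8$. Also, $\PP(A,\ \|\beta-B\|>2s)\le\eta$.
\end{lemma}
\begin{proof}
Condition on $\beta$ and let $b_0=\pi(\beta)$. With probability at least $1-\eta$, we have $\ip g{b-b_0}\le\|b-b_0\|\sqrt{2\log(|\cL|/\eta)}$ for all $b\in\cL$. Since $B$ is at least as close to $Z$ as $b_0$ is, on this event
\[
\|\beta-B\|^2-\|\beta-b_0\|^2\le2\rho\ip g{B-b_0}\le\frac s8\big(\|\beta-B\|+\|\beta-b_0\|\big).
\]
So $\|\beta-B\|\le\dist(\beta,\cL)+s/8\le s/4$. By Lemma~\ref{lem:cutoff}, rejection then has probability at most $2^{-J}\le\eta$. If $\|\beta-B\|>2s$, acceptance has probability at most $4^Je^{-8J}\le\eta$.
\end{proof}

\begin{lemma}\label{lem:fourier}
Let $\nu$ and $\nu'$ be laws on $[-H,H]$ whose characteristic functions differ by at most $\Delta$ at $\omega_j=j\pi/(2H)$ for $j=1,\dots,m$. Then $W_2^2(\nu,\nu')\le4H^2(\Delta+m^{-1/2})$.
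\end{lemma}
\begin{proof}
Extend a $1$-Lipschitz function on $[-H,H]$ by reflection to a $4H$-periodic one. Its Fourier coefficients satisfy $\sum_j\omega_j^2|a_j|^2\le1$. By Cauchy--Schwarz, $\sum_{j\ne0}|a_j|\le2H$ and $\sum_{|j|>m}|a_j|\le H/\sqrt m$. Kantorovich duality gives $W_1\le2H(\Delta+m^{-1/2})$. Finally, $W_2^2\le2HW_1$.
\end{proof}

\begin{lemma}\label{lem:grid}
In a square grid graph with more than $k$ rows, if a vertex set has $k$ boundary edges, then it or its complement has at most $k^2$ vertices.
\end{lemma}
\begin{proof}
Call a row or column mixed if it meets both the set and its complement. At most $k$ rows and $k$ columns are mixed, so some row and some column are not. Every row meets every column, so all unmixed rows and columns lie on the same side. The other side is contained in the intersections of mixed rows with mixed columns.
\end{proof}

\end{document}
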